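\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cont}{\textsc{Continuous}\xspace}
\newcommand{\vdd}{\textsc{Vdd-Hopping}\xspace}
\newcommand{\loc}{\textsc{Run-Local}\xspace}
\newcommand{\glob}{\textsc{Run-Global}\xspace}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fr}{f_{\mathrm{rel}}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Near-optimal run-time policies for energy, reliability and makespan\\
on arbitrary mapped task graphs, when faults are rare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph, already mapped onto processors, must meet a deadline and a
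reliability requirement with little energy, using speed scaling and
re-execution. When re-executions are reserved and paid for in advance, this
problem is NP-hard even for a chain. We let the scheduler decide at run time
and count the energy actually spent. Our algorithms apply to every graph and
every number of processors.

With a reliability threshold per task, and a deadline that must hold in every
fault scenario, we find in polynomial time a policy of minimum fault-free
energy. The minimum is exact with \vdd speeds, and is reached to any precision
with \cont speeds. The expected energy of this policy is within a factor
$1+3\rho\Lambda$ of optimal, where $\Lambda$ is the expected number of faults
in one run at the lowest speed and $\rho=(f_{\max}/\fmin)^2$.

With a bound $\delta$ on the failure probability of the whole application, and
$\Lambda,\delta,\varepsilon\le1/4$, we find in time polynomial in the input
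size and $1/\varepsilon$ a randomized policy that fails with probability at
most $(1+\varepsilon)\delta/(1-\Lambda)$, for the same deadline. Its expected
energy is within a factor $1+O(\varepsilon+\rho\Lambda+\delta)$ of the best
adaptive policy. If faults may be frequent, both expected-energy problems are
NP-hard to approximate within $1.05$.
\end{abstract}

\section{Introduction}

Lowering the speed of a processor saves energy, but it lengthens tasks and
raises the rate of transient faults~\cite{ZMM}. The usual remedy is to execute
a failed task again, which requires some time to be kept in reserve. Slowing
down and recovering thus compete for the same slack.

Aupy, Benoit and Robert~\cite{ABR} formalized this trade-off for a directed
acyclic graph (DAG) whose mapping is given. Their schedules are static. Each
task either runs fast enough to be reliable on its own, or receives a private
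slot for a second execution, whose time and energy are always charged. They
prove that the problem is NP-hard for chains, solve it for forks, and give
heuristics for general DAGs. They leave performance guarantees for general DAGs
as an open problem.

When faults are rare, nearly all private slots stay empty. A scheduler that
observes the outcome of each execution can pass an unused reserve on to the
next tasks, and it spends no energy on a recovery that does not take place. We
therefore ask for the best \emph{run-time policy}, judged by the energy that it
really consumes. This search space is much larger, since a policy specifies a
reaction to each of exponentially many fault scenarios.

The closest earlier results are the following. Zhu and Aydin~\cite{ZA} work on
one processor and count the energy of the fault-free run. Zhao, Aydin and
Zhu~\cite{ZAZ09,ZAZ13} introduced \emph{shared recovery}, in which tasks use a
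common reserve and the processor goes to full speed after a fault. They treat
precedence constraints on a single processor, and the form of our policies is
taken from their work. For DAGs on several processors, Guo, Zhu and
Aydin~\cite{GZA} give heuristics, and Pop et al.~\cite{Pop} use constraint
programming. In the static model, Aupy and Benoit~\cite{AB} give an
approximation scheme for chains, and a constant-factor algorithm with a relaxed
deadline for independent tasks. Expected energy under a hard deadline is
studied in~\cite{ABMRR} for one divisible task. Without faults, choosing speeds
for a mapped DAG is a convex program~\cite{ABDR}. We know of no earlier
polynomial algorithm that comes close to the best run-time policy on general
mapped DAGs.

Our first contribution is an exact algorithm for a class of non-convex
scheduling costs, in which slowness is penalized more when a task ends later
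(Section~\ref{sec.plans}). It relies on submodular minimization. The second
contribution concerns the per-task thresholds of~\cite{ABR}
(Section~\ref{sec.local}). We characterize the schedules that a policy may
follow while meeting all constraints in every scenario. This yields the minimum
fault-free energy at any fault rate, and a near-optimal expected energy when
faults are rare.

The third contribution concerns a threshold for the whole application
(Section~\ref{sec.global}). When faults are rare, we show that the failure
probability, however small, is within a factor close to~$1$ of a cost in our
class. This gives a near-optimal randomized policy. With a slightly relaxed
deadline, it is enough that faults be rare among \emph{simultaneous} tasks.
Section~\ref{sec.hard} shows that some assumption on the fault rate is
necessary, and Section~\ref{sec.conc} concludes. None of our results concerns
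the worst-case energy of~\cite{ABR}.

\section{The tri-criteria problem at run time}

The tasks $T_1,\dots,T_n$ have weights $w_i>0$, of sum~$W$, and are mapped onto
$p$ identical processors. We add to the DAG an edge between consecutive tasks
of each processor. We write $i\preceq j$ if $i=j$ or if $T_i$ is an ancestor
of~$T_j$. Units are chosen so that $f_{\max}=1$. The available speeds form the
interval $[\fmin,1]$ in the \cont model, and a finite set with extremes $\fmin$
and~$1$ in the \vdd model. We assume $\fmin>0$ and let $\rho=1/\fmin^2$. An
\emph{execution} of $T_i$ performs $w_i$ units of work without interruption, at
a speed $f(t)$ that may vary.

\subsection{Makespan}

Each execution succeeds or fails, and the outcome is known when it ends. A
\emph{policy} chooses starting times and speeds from the outcomes seen so far
on all processors, and it may toss coins. The executions of a task take place
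one after the other. The task is \emph{closed} when the policy stops executing
it, which it does at the latest after a success. A task can start only when its
predecessors are closed. The makespan is the time at which the last task is
closed, and the deadline is~$D$. A \emph{scenario} assigns an outcome to each
potential execution. The \emph{fault-free run} is the run in which all
executions succeed.

\subsection{Reliability}

We adopt the first-order fault law of~\cite{ABR} as our model. An execution
fails with probability $\int\lambda(f(t))\,dt$, where $\lambda$ is positive,
convex and nonincreasing. In the \cont model, $\lambda(f)=\lambda_0e^{-df}$.
In the \vdd model, the values of $\lambda$ are part of the input. All input
numbers are rational. Formally, let $U_{i,k}$ be independent and uniform
in~$[0,1]$. The $k$-th execution of $T_i$ fails if and only if $U_{i,k}$ is
smaller than its failure probability. That probability lies between
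\[
 u_i=w_i\lambda(1)\qquad\text{and}\qquad \bar q_i=w_i\lambda(\fmin)/\fmin .
\]
Let $q=\max_i\bar q_i$ and $\Lambda=\sum_i\bar q_i$. We always assume
$q\le1/2$. Faults are \emph{rare} when $\rho\Lambda$ is small.

\subsection{Energy}

An execution consumes $\int f(t)^3dt$, which lies between $w_i/\rho$ and~$w_i$.
The energy of a run is the sum over all executions that take place, including
re-executions.

\subsection{Optimization problems}

\begin{itemize}
\item \loc. Each task has a threshold $\theta_i\in(0,1)$. A policy is
\emph{safe} if the following holds in every scenario and for all coin tosses.
The makespan is at most~$D$, and $T_i$ is closed only after a success, or once
the product of the failure probabilities of its executions is at
most~$\theta_i$. We look for a safe policy of minimum fault-free energy, or of
minimum expected energy.
\item \glob. A run \emph{succeeds} if every task has completed a successful
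execution by time~$D$, and it \emph{fails} otherwise. We look for a policy of
minimum expected energy that fails with probability at most~$\delta$. The
infimum is denoted by $\OPT(\delta)$.
\end{itemize}

For \loc, let $k_i\ge1$ be the least integer such that $u_i^{k_i}\le\theta_i$.
The constraint of~\cite{ABR} is the case $\theta_i=w_i\lambda(\fr)/\fr$, for a
reference speed~$\fr$. In that case $k_i=1$, and every valid static schedule
defines a safe policy.

\section{Plans}\label{sec.plans}

We start with a standard convexity argument (see~\cite{ABR}), which reduces an
execution to its length.

\begin{lemma}\label{lem.steady}
For each $x\in[w_i,w_i/\fmin]$, one execution of $T_i$ of length~$x$, called
\emph{steady}, minimizes both the energy and the failure probability among
executions of that length. Its energy $e_i(x)$ is convex, with slopes
in~$[-2,0]$. Its failure probability $q_i(x)$ is convex and increasing.
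\end{lemma}

\begin{proof}
Let $P(f)=f^3$. In the \vdd model, replace $P$ and $\lambda$ by their linear
interpolations between available speeds. By Jensen's inequality, an execution
of length $x$ has energy at least $e_i(x)=xP(w_i/x)$ and failure probability at
least $q_i(x)=x\lambda(w_i/x)$. Both bounds are reached by using the speed
$w_i/x$, or the two available speeds around it. Both functions are perspectives
of convex functions, hence convex, and $q_i$ increases because $\lambda$ is
positive and nonincreasing. The slope of $e_i$ is $P(f)-fP'(f)$ at $f=w_i/x$.
This equals $-2f^3$ in the \cont model, and $-f_af_b(f_a+f_b)$ between
consecutive \vdd speeds $f_a$ and~$f_b$.
\end{proof}

A \emph{plan} is a vector $\tau=(S_i,C_i)_{i\le n}$ such that $S_i\ge0$,
$C_i\le D$, each length $x_i=C_i-S_i$ lies in $[w_i,w_i/\fmin]$, and
$C_i\le S_j$ for each edge $T_i\to T_j$. Its energy is
$E(\tau)=\sum_ie_i(x_i)$.

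A plan defines a policy $\Pi(\tau)$, which starts every execution as early as
possible. If no execution of an ancestor of $T_i$ has failed, the first
execution of $T_i$ is steady, of length~$x_i$. Every other execution runs at
speed~$1$. For \loc, a task is closed as soon as its threshold allows. For
\glob, it is closed only after a success. This policy needs only one bit of
information along each edge.

\begin{lemma}\label{lem.energy}
The fault-free energy of $\Pi(\tau)$ is $E(\tau)$, and its expected energy is
at most $(1+3\rho\Lambda)E(\tau)$.
\end{lemma}

\begin{proof}
The first executions cost $E(\tau)$ unless one of them fails. This has
probability at most~$\Lambda$, and they then cost at most~$W$. The expected
number of re-executions of $T_i$ is at most $\bar q_i/(1-\bar q_i)\le2\Lambda$,
and each costs~$w_i$. The total is at most $E(\tau)+3\Lambda W$, and
$W\le\rho E(\tau)$.
\end{proof}

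Both problems will reduce to the following one. We are given \emph{limits}
$L_i\le D$ such that $L_i+w_j\le L_j$ for each edge $T_i\to T_j$. Each task has
a function $r_i$, equal either to $q_i$ or to $x\mapsto\max(0,x-a_i)$ for some
rational~$a_i$. We are also given a finite set $K$ of \emph{steps}. A step $s$
consists of a task index~$i(s)$, a date~$b_s$ and a price $c_s\ge0$. Among the
plans with $C_i\le L_i$ for all~$i$, we want to minimize
\[
 \Phi(\tau)=E(\tau)+\sum_{s\in K:\ C_{i(s)}>b_s}c_s\,r_{i(s)}(x_{i(s)}).
\]

\begin{theorem}\label{thm.plan}
In the \vdd model, a plan minimizing $\Phi$ can be found in polynomial time, if
the limits can be met. In the \cont model, a plan within an additive error
$\eta$ of the minimum can be found in time polynomial in the input size and
$\log(1/\eta)$.
\end{theorem}

The function $\Phi$ is neither convex nor continuous. The problem becomes
convex once we know which dates are passed, and we show that its value is a
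submodular function of that set. The lattice of schedules is classical in
project scheduling~\cite{MSSU}. That partial minimization preserves
submodularity is due to Topkis~\cite{Top}, and it was applied to convex
programs with indicator variables in~\cite{HGP}. The point specific to our
costs is the treatment of steps in $A\setminus B$ below.

\begin{proof}
The limits can be met if and only if $w_j\le L_j$ for every task without a
predecessor, which we assume. Delete the steps with $b_s\ge L_{i(s)}$, since
they are never charged. For $A\subseteq K$, let $\PP(A)$ be the polytope of
plans that meet the limits and satisfy $C_{i(s)}\ge b_s$ for $s\in A$ and
$C_{i(s)}\le b_s$ for $s\notin A$. Call $A$ \emph{feasible} if
$\PP(A)\ne\emptyset$, and then let
\[
 F(A)=\min_{\tau\in\PP(A)}\Big(E(\tau)+\sum_{s\in A}c_s\,r_{i(s)}(x_{i(s)})\Big).
\]
The expression in parentheses is at least $\Phi(\tau)$, with equality when
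$A=\{s:C_{i(s)}>b_s\}$. Hence it suffices to minimize~$F$.

\paragraph{Submodularity.}
Take optimal plans $\tau\in\PP(A)$ and $\tau'\in\PP(B)$. Let $\tau^\vee$ and
$\tau^\wedge$ be their coordinatewise maximum and minimum. These operations
preserve bounds on a coordinate and on a difference of two coordinates, so
$\tau^\vee\in\PP(A\cup B)$ and $\tau^\wedge\in\PP(A\cap B)$. For each task, the
lengths $x_i^\vee$ and $x_i^\wedge$ lie between $x_i$ and $x'_i$, and their sum
is $x_i+x_i'$. Every convex function $h$ therefore satisfies
\[
 h(x_i^\vee)+h(x_i^\wedge)\le h(x_i)+h(x'_i).
\]
We apply this to the energies and to the terms of the steps in $A\cap B$.

Now let $s\in A\setminus B$ and $i=i(s)$. This step is charged only in $\tau$
and in~$\tau^\vee$. We have $C_i\ge b_s\ge C'_i$, hence
\[
 x_i^\vee=C_i-\max(S_i,S'_i)\le x_i .
\]
Since $r_i$ is nondecreasing, the step costs no more in $\tau^\vee$ than
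in~$\tau$. Steps in $B\setminus A$ are symmetric. Summing all terms gives
\begin{equation}\label{eq.sub}
 F(A\cup B)+F(A\cap B)\le F(A)+F(B).
\end{equation}

\paragraph{Infeasible sets.}
For any $A\subseteq K$, define in topological order
\[
 C_j^A=\max\Big(\{w_j\}\cup\{C_i^A+w_j: T_i\to T_j\}\cup\{b_s:s\in A,\ i(s)=j\}\Big),
\]
and let $\bar A=A\cup\{s:C^A_{i(s)}>b_s\}$. By induction $C_j^A\le L_j$, so the
plan $(C_j^A-w_j,C^A_j)_j$ belongs to $\PP(\bar A)$. If $B\supseteq A$, every
plan of $\PP(B)$ satisfies $C_j\ge C_j^A$ for all~$j$. Thus $\bar A$ is the
least feasible superset of~$A$.

Choose $M$ of polynomial size such that $0\le F\le M$. On feasible sets,
$H(A)=F(A)+M|A|$ is submodular and nondecreasing. For all $A,B\subseteq K$,
\[
 H(\bar A)+H(\bar B)\ge H(\bar A\cup\bar B)+H(\bar A\cap\bar B)
 \ge H(\overline{A\cup B})+H(\overline{A\cap B}).
\]
Hence $G(A)=H(\bar A)-M|A|$ is submodular on all subsets of~$K$ (this extension
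is standard~\cite{Sch}). It agrees with $F$ on feasible sets, and
$G(A)\ge F(\bar A)$. It therefore suffices to minimize~$G$.

\paragraph{Minimization.}
In the \vdd model, $e_i$ and $r_i$ are piecewise linear, so $G(A)$ is computed
by a linear program. A submodular function can be minimized in polynomial time
from its values~\cite{GLS,Sch}.

In the \cont model, the ellipsoid method solves the convex program defining
$F(\bar A)$ to any precision, in time polynomial in the number of
digits~\cite{GLS}. Consider $\hat G(z)=\int_0^1G(\{s:z_s\ge t\})\,dt$ on
$[0,1]^K$. This function is convex~\cite{Lov}, has the same minimum as~$G$, and
is at each point a weighted average of at most $|K|+1$ values of~$G$. A convex
function that can be evaluated to any precision can be minimized over the cube
to any precision, again in polynomial time~\cite[Section~4.3]{GLS}. One of the
level sets $A$ of the resulting point $z$ satisfies $G(A)\le\hat G(z)$. We solve
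the program for $\bar A$ for each level set, and keep the best plan.
\end{proof}

\section{A threshold for each task}\label{sec.local}

Let $\beta_i$ be the largest value of $\sum_jk_jw_j$ over the paths that start
at a successor of~$T_i$, with $\beta_i=0$ if there is no successor. Define
\[
 L_i=D-\beta_i-(k_i-1)w_i,\qquad
 a_i=\max\{x\in[w_i,w_i/\fmin]: q_i(x)u_i^{k_i-1}\le\theta_i\}.
\]
In the \cont model, we assume that the thresholds are specified by the integers
$k_i$ and by rational values~$a_i$. This holds for the thresholds
of~\cite{ABR}, where $a_i=w_i/\fr$. A plan is \emph{admissible} if, for
every~$i$,
\begin{equation}\label{eq.adm}
 C_i\le L_i\qquad\text{and}\qquad\big(x_i\le a_i\ \text{ or }\ C_i\le L_i-w_i\big).
\end{equation}

\begin{lemma}\label{lem.safe}
In every run of a safe policy, the first executions of the tasks form an
admissible plan. Conversely, $\Pi(\tau)$ is safe for every admissible
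plan~$\tau$.
\end{lemma}

In a static schedule, the slot reserved for a slow task delays all its
successors. Here, the right to be slow depends only on the time at which the
task itself ends.

\begin{proof}
Fix a run, including the coin tosses, and a task~$T_i$. Change the scenario so
that the first execution of~$T_i$ fails, as well as every execution that ends
later. Nothing changes before time~$C_i$. Each execution of a task $T_j$ lasts
at least $w_j$ and has failure probability at least~$u_j$. Hence each
descendant $T_j$ needs at least $k_j$ executions, and $T_i$ must be closed by
time $D-\beta_i$. Task $T_i$ needs at least $k_i-1$ further executions, and at
least $k_i$ if $x_i>a_i$. This gives~\eqref{eq.adm}.

For the converse, we show in topological order that $\Pi(\tau)$ closes $T_j$ by
time $D-\beta_j$. Suppose first that no ancestor of $T_j$ has failed. Its first
execution then ends by time~$C_j$. It is followed by at most $k_j$ executions
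of length~$w_j$, and by at most $k_j-1$ if $x_j\le a_j$. The claim follows
from~\eqref{eq.adm}. Otherwise, $T_j$ runs at most $k_j$ times, at speed~$1$,
and each predecessor $T_i$ is closed by time $D-\beta_i\le D-\beta_j-k_jw_j$.
\end{proof}

\begin{theorem}\label{thm.local}
For any instance of \loc, we can decide in polynomial time whether a safe
policy exists. If so, let $E^*$ be the least energy of an admissible plan.
\begin{enumerate}
\item Every safe policy consumes at least $E^*$ in every scenario.
\item In the \vdd model, we can compute in polynomial time a safe policy with
fault-free energy $E^*$ and expected energy at most $(1+3\rho\Lambda)E^*$.
\item In the \cont model, the same holds up to a factor $1+\varepsilon$, in
time polynomial in the input size and $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item follows from Lemmas~\ref{lem.steady} and~\ref{lem.safe}. For an
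edge $T_i\to T_j$, we have $\beta_i\ge k_jw_j+\beta_j$, hence $L_i+w_j\le L_j$.
Apply Theorem~\ref{thm.plan} with these limits, with $r_i(x)=\max(0,x-a_i)$,
and with one step per task, of date $L_i-w_i$ and price~$2$. In the \cont
model, take $\eta=\varepsilon W/\rho\le\varepsilon E^*$.

On admissible plans, $\Phi=E$. Conversely, let $\tau$ be any plan that meets
the limits. For each task that violates~\eqref{eq.adm}, postpone $S_i$ to
$C_i-a_i$. By Lemma~\ref{lem.steady}, this adds at most $2(x_i-a_i)$ to its
energy. We obtain an admissible plan of energy at most~$\Phi(\tau)$. Hence a
safe policy exists if and only if the limits can be met, and $\min\Phi=E^*$. We
conclude with Lemmas~\ref{lem.energy} and~\ref{lem.safe}.
\end{proof}

The gain over static schedules can be large. Take a chain of $n$ unit tasks
with \cont speeds, $\fr=1$, $\fmin=1/5$ and $D=5n$. In the model of~\cite{ABR},
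a task that occupies $x\ge1$ time units is charged at least
$\min(1,8/x^2)\ge0.32-0.128(x-5)$, so the total is at least~$0.32n$. The plan
in which all lengths equal $5-1/n$ is admissible, and its energy is
about~$0.04n$.

The heuristics of~\cite{ABR} select tasks for re-execution from a priority
list. For run-time policies, there always is a list that is right for all
deadlines at once.

\begin{prop}
Fix all data except~$D$. The tasks can be ordered so that the following holds
for every feasible deadline. For some prefix $A$ of the order, an optimal
admissible plan has $x_i\le a_i$ for $T_i\in A$, and $C_i\le L_i-w_i$ for
$T_i\notin A$.
\end{prop}

\begin{proof}
Identify steps with tasks, and let $F_D$ be the function $F$ for deadline~$D$.
By~\eqref{eq.sub}, it has a least minimizer~$A_D$. Postponing starting times
in~$A_D$, as above, gives an optimal plan of the required form for $A=A_D$.

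Now subtract $D$ from all times. The deadline then appears only in the
constraints $S_i\ge-D$. For $D\le D'$, the proof of~\eqref{eq.sub} gives
\[
 F_D(A_D\cup A_{D'})+F_{D'}(A_D\cap A_{D'})\le F_D(A_D)+F_{D'}(A_{D'}).
\]
Hence $A_D\cap A_{D'}$ minimizes $F_{D'}$, and $A_{D'}\subseteq A_D$. Nested
sets are prefixes of a single order.
\end{proof}

\section{A threshold for the whole application}\label{sec.global}

In \glob, the bound $\delta$ may be far smaller than $\Lambda^2$, so that runs
with several faults cannot be neglected. For $i\preceq j$, let $\dist(i,j)$ be
the largest weight of a path from $T_i$ to~$T_j$, not counting~$w_i$. Let
$\bl(i)=\max_{j\succeq i}\dist(i,j)$.

A \emph{fault chain} from $i$ is a sequence $\gamma=(i_0,\dots,i_m)$ with
$m\ge0$ and $i=i_0\preceq i_1\preceq\dots\preceq i_m$. A repeated index stands
for repeated failures of one task. Define
\[
 \pi(\gamma)=\prod_{h=1}^mu_{i_h},\qquad
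 \ell(\gamma)=\sum_{h=0}^mw_{i_h}+\sum_{h=1}^m\dist(i_{h-1},i_h)+\bl(i_m).
\]
Thus $\ell(\gamma)$ is the time needed at full speed, after the first of these
failures, to finish a longest path through the chain. Finally, let
\[
 \psi_i(t)=\sum_{\gamma\text{ from }i:\ t+\ell(\gamma)>D}\pi(\gamma),
 \qquad \risk(\tau)=\sum_{i=1}^nq_i(x_i)\,\psi_i(C_i).
\]
A chain from $i$ is \emph{fatal} for $\tau$ if $C_i+\ell(\gamma)>D$.

\begin{lemma}\label{lem.risk}
For every plan $\tau$, the policy $\Pi(\tau)$ fails with probability at most
$\risk(\tau)$. Every deterministic policy whose fault-free run has the starting
and ending times of $\tau$ fails with probability at least
$(1-\Lambda)\risk(\tau)$.
\end{lemma}

The upper bound is a union bound over fatal chains. It is nearly tight because,
given the failures of one chain, any additional failure is unlikely.

\begin{proof}
Suppose that $\Pi(\tau)$ ends after~$D$. Since executions start as early as
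possible, some path is executed without idle time from $0$ to the makespan. No
first execution is longer than planned, so this path contains a failure. Let
$\gamma$ list the failures on the path, and let $T_i$ be the first task that
fails on it. The first execution of $T_i$ ends by time~$C_i$, and its failure
probability is at most~$q_i(x_i)$. All later executions on the path run at
speed~$1$. The makespan is thus at most $C_i+\ell(\gamma)$, and $\gamma$ is
fatal. If $m_j$ denotes the multiplicity of $j$ in~$\gamma$, the following
event holds:
\[
 B_\gamma=\big\{U_{i,1}<q_i(x_i),\ \text{ and }\ U_{j,k}<u_j
 \text{ for all }(j,k)\ne(i,1)\text{ with }k\le m_j\big\}.
\]
Its probability is $q_i(x_i)\pi(\gamma)$. These probabilities sum to
$\risk(\tau)$ over fatal chains, which proves the first claim.

For the second claim, let
$A_\gamma=B_\gamma\cap\{U_{j,m_j+1}\ge\bar q_j\text{ for all }j\}$. Then
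\[
 \Pr(A_\gamma)=\Pr(B_\gamma)\prod_j(1-\bar q_j)\ge(1-\Lambda)\Pr(B_\gamma).
\]
On $A_\gamma$, the number $m_j+1$ is the first index $k$ with
$U_{j,k}\ge\bar q_j$. The multiplicities determine the chain, so the events
$A_\gamma$ are pairwise disjoint.

Let $\gamma$ be a fatal chain from~$i$, and consider a run of the given policy
in~$A_\gamma$. Only $T_i$ and its descendants can fail, so the run agrees with
the fault-free run until time~$C_i$. By Lemma~\ref{lem.steady}, the first
execution of $T_i$ fails. More generally, the first $m_j$ executions of each
$T_j$ fail, whatever their speeds. The run cannot succeed before time
$C_i+\ell(\gamma)>D$. Summing over fatal chains completes the proof.
\end{proof}

The function $\psi_i$ can have infinitely many steps. We compress it by
rounding the values of a dynamic program, as in~\cite{Hal,SVV}.

\begin{lemma}\label{lem.approx}
Let $\Lambda\le1/2$ and $0<\varepsilon,\delta\le1$. In time polynomial in the
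input size, $1/\varepsilon$ and $\log(1/\delta)$, we can compute functions
$\tilde\psi_i(t)=\sum_sc_s\mathbf 1[t>b_s]$, with $c_s\ge0$, such that
$\tilde\psi_i\le\psi_i\le(1+\varepsilon)\tilde\psi_i+\varepsilon\delta$.
\end{lemma}

\begin{proof}
Let $N_i(y)=\psi_i(D-y)$. We have $N_i\le\sum_{m\ge0}\Lambda^m\le2$. Splitting
chains according to their second index gives
\begin{equation}\label{eq.rec}
 N_i(y)=\mathbf 1[y<w_i+\bl(i)]+\sum_{j\succeq i}u_j\,N_j\big(y-w_i-\dist(i,j)\big).
\end{equation}
Let $R=\lceil\log_2(4/(\varepsilon\delta))\rceil$, $\kappa=\varepsilon/(2R)$
and $\zeta=\varepsilon\delta/16$. Start from $N_i^0=0$. To obtain $N_i^{h+1}$,
evaluate the right side of~\eqref{eq.rec} on the functions~$N_j^h$, and round
each value down to the set $\{0\}\cup\{\zeta(1+\kappa)^k:k\ge0\}$. In the \cont
model, use nonnegative rational lower bounds on the~$u_j$, within $\zeta/(2n)$.

Each $N_i^h$ is a nonincreasing, right-continuous step function that vanishes
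for large~$y$. It has $O(\kappa^{-1}\log(1/\zeta))$ steps, located at sums of
polynomially many weights. The computation is therefore polynomial. Since
$\sum_ju_j\le1/2$ and $(1+\kappa)^R\le1+\varepsilon\le2$, induction gives, for
$h\le R$,
\[
 N_i^h\le N_i\le(1+\kappa)^hN_i^h+\epsilon_h,\qquad
 \text{where }\epsilon_0=2,\quad\epsilon_{h+1}=\epsilon_h/2+4\zeta .
\]
We have $\epsilon_R\le2^{1-R}+8\zeta\le\varepsilon\delta$, and we take
$\tilde\psi_i(t)=N_i^R(D-t)$.
\end{proof}

\begin{theorem}\label{thm.global}
Consider \glob with either speed model, and let
$\Lambda,\delta,\varepsilon\le1/4$. In time polynomial in the input size
and~$1/\varepsilon$, we can either certify that no policy fails with
probability at most~$\delta$, or compute a policy with
\[
 \Pr(\text{failure})\le\frac{1+\varepsilon}{1-\Lambda}\,\delta,
 \qquad
 \Ex(\text{energy})\le\frac{(1+\varepsilon)(1+3\rho\Lambda)}{1-\Lambda-\delta}\,\OPT(\delta).
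\]
This policy draws one of two plans $\tau$ at the start, and then follows
$\Pi(\tau)$.
\end{theorem}

By Lemmas~\ref{lem.risk} and~\ref{lem.approx}, a weighted sum of energy and
failure probability is close to a cost~$\Phi$. It remains to find the right
weight.

\begin{proof}
Let $\delta'=\delta/(1-\Lambda)$. Consider any policy that has expected energy
$E_0$ and fails with probability at most~$\delta$. Call its coin tosses
\emph{good} if the corresponding fault-free run succeeds, in which case this
run defines a plan~$\tau$. Let $\alpha$ be the probability that the tosses are
not good. Whatever the tosses, the run is fault-free with probability at least
$1-\Lambda$. Together with Lemmas~\ref{lem.steady} and~\ref{lem.risk}, this
gives
\[
 \alpha+(1-\alpha)\,\Ex(\risk(\tau)\mid\text{good})\le\delta',\qquad
 (1-\Lambda)(1-\alpha)\,\Ex(E(\tau)\mid\text{good})\le E_0 .
\]
In particular $\alpha\le\delta'<1$. We thus have a distribution over plans with
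mean risk at most~$\delta'$, and with mean energy
$E'\le E_0/(1-\Lambda-\delta)$. Note that $W/\rho\le E'\le W$.

Let $\tilde r(\tau)=\sum_iq_i(x_i)\tilde\psi_i(C_i)$. By
Lemma~\ref{lem.approx},
$\tilde r\le\risk\le(1+\varepsilon)\tilde r+\varepsilon\delta$. For $\mu\ge0$,
the function $E+\mu\tilde r$ has the form~$\Phi$, with $r_i=q_i$ and with the
limits $L_i=D-\bl(i)$, which every plan meets. Let $\eta=\varepsilon W/(2\rho)$.
Theorem~\ref{thm.plan} returns a plan $\tau_\mu$ that is optimal within~$\eta$.
Comparing it with the above distribution, we get
\begin{equation}\label{eq.lag}
 E(\tau_\mu)+\mu\,\tilde r(\tau_\mu)\le E'+\mu\delta'+\eta .
\end{equation}

Let $\delta''=(1+\varepsilon)\delta'$. For
$\mu=(W+\eta)/(\varepsilon\delta')$, Equation~\eqref{eq.lag} implies
$\tilde r(\tau_\mu)\le\delta''$. If this test fails, or if there is no plan at
all, we report that no policy exists. If $\tilde r(\tau_0)\le\delta''$, we use
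$\tau_0$ alone, whose energy is at most $E'+\eta$. Otherwise, bisection finds
$\mu^-<\mu^+\le\mu^-+\eta$ such that
$\tilde r(\tau_{\mu^-})>\delta''\ge\tilde r(\tau_{\mu^+})$. We mix these two
plans so that the mean of $\tilde r$ is~$\delta''$. By~\eqref{eq.lag}, both
satisfy $E+\mu^-\tilde r\le E'+\mu^+\delta'+\eta$. Their mean energy is
therefore at most
\[
 E'+\mu^+\delta'-\mu^-\delta''+\eta\le E'+2\eta\le(1+\varepsilon)E'.
\]
In the \cont model, $\tilde r$ is evaluated from below, within
$\varepsilon\delta$. The true mean of $\tilde r$ in the mixture then lies in
$[\delta'',\delta''+\varepsilon\delta]$, and the energy bound is unaffected.

Lemma~\ref{lem.energy} gives the bound on the expected energy. By
Lemma~\ref{lem.risk}, the failure probability is at most
$(1+\varepsilon)(\delta''+\varepsilon\delta)+\varepsilon\delta
\le(1+5\varepsilon)\delta'$. It remains to run the algorithm with
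$\varepsilon/5$ in place of~$\varepsilon$.
\end{proof}

The reliability bound can be met exactly, unless it is close to the best
reliability that the platform offers.

\begin{corollary}
Let $\delta\le1/4$ and $\rho(\Lambda+\varepsilon)\le1/4$. Suppose that running
every task at full speed until it succeeds fails with probability at
most~$\delta/2$. Then we can compute, within the same time bound, a policy that
fails with probability at most~$\delta$ and has expected energy at most
$\big(1+O(\rho\Lambda+\rho\varepsilon+\delta)\big)\OPT(\delta)$.
\end{corollary}

\begin{proof}
Choose a rational $\kappa$ between $\Lambda+\varepsilon$ and
$2(\Lambda+\varepsilon)$. Apply Theorem~\ref{thm.global} with the bound
$(1-\kappa)\delta$. The result fails with probability at most~$\delta$. Now
take any policy for the bound~$\delta$, and replace it with probability
$2\kappa$ by the full-speed policy, whose expected energy is at most~$2W$. The
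mixture fails with probability at most $(1-\kappa)\delta$. Hence
$\OPT((1-\kappa)\delta)\le\OPT(\delta)+4\kappa W$, and
$W\le\rho\,\OPT(\delta)/(1-\delta)$.
\end{proof}

A long application may suffer many faults. If the deadline can be slightly
relaxed, the assumption on $\Lambda$ can be replaced by one that does not
involve the number of tasks.

\begin{corollary}\label{cor.many}
Let $\delta,\varepsilon\le1/4$ and $H=\ln(1/(\varepsilon\delta))$, and suppose
that $\rho\,p\,q\,H\le\varepsilon^2/8$. Within the same time bound, we can
either certify that the instance is infeasible, or compute a policy that
completes all tasks successfully by time $(1+\varepsilon)D$, except with
probability at most $(1+O(\varepsilon))\delta$. Its expected energy is at most
$(1+O(\varepsilon+\delta))\OPT(\delta)$, where the optimum is taken for
deadline~$D$.
\end{corollary}

\begin{proof}
We may assume $W\le pD$, since otherwise no run succeeds. Call a task
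\emph{small} if its weight is at most $w^*=\varepsilon D/(2H)$, and
\emph{large} otherwise. Consider the ideal instance in which small tasks never
fail. Its optimum is no larger, because a policy can simulate their failures
with coins and stay idle instead of re-executing them. The proof of
Theorem~\ref{thm.global} applies unchanged when some functions $q_i$ are zero.
For the ideal instance, $\Lambda$ is replaced by
$\Lambda'\le qpD/w^*\le\varepsilon/(4\rho)$.

We use the resulting policy on the real instance. A small task that fails is
re-executed at speed~$1$ until it succeeds, and this does not change the speeds
of its descendants. Let $Z$ be the total length of these re-executions. Compared
with the ideal run, the makespan and the energy both grow by at most~$Z$. We
have $\Ex Z\le2qW\le\varepsilon W/\rho$, which gives the energy bound.

The numbers of failures of the small tasks are bounded by independent variables
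$Y_j$ with $\Pr(Y_j\ge k)=q^k$. Since $q\le1/6$ and $y=w_j/w^*\le1$,
\[
 \Ex\,e^{yY_j}=1+\frac{q(e^y-1)}{1-qe^y}\le e^{4qy}.
\]
By Markov's inequality, and because $4qW\le\varepsilon D/2$,
\[
 \Pr(Z>\varepsilon D)\le\exp\big((4qW-\varepsilon D)/w^*\big)
 \le e^{-H}=\varepsilon\delta.\qedhere
\]
\end{proof}

\section{Frequent faults}\label{sec.hard}

Our bounds on the expected energy assume that $\Lambda$ or $pq$ is small. We
now show that it is not enough for each execution to be reliable.

\begin{theorem}\label{thm.hard}
Fix $q_0\in(0,1/2]$ and $\delta\in(0,1/50]$. For both \loc and \glob, it is
NP-hard to approximate the optimal expected energy within a factor $1.05$, even
with two \vdd speeds and $q\le q_0$. For \glob, the gap remains if the failure
probability is allowed to rise from $\delta$ to $1/50$.
\end{theorem}

In a large group of slow parallel tasks, one task is almost certain to fail.
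The reserve of the group is then really consumed, as in a static schedule. We
encode a graph by fixed delays between groups, as is done for time-cost
trade-offs in~\cite{Sve}.

\begin{proof}
Dinur and Safra~\cite{DS} proved the following for every $\eta>0$. Given a
graph on vertices $1,\dots,N$, it is NP-hard to distinguish whether its
independence number $\alpha$ is at least $(1/3-\eta)N$ or at most
$(1/9+\eta)N$. From such a graph, we build an instance with speeds $2/3$
and~$1$, deadline $D=3N+3$, and one processor per task:
\begin{itemize}
\item each vertex $v$ has a \emph{group} of $M=N^3$ parallel unit tasks;
\item this group is preceded by a task of weight $3v$, and followed by a task
of weight $D-3v-5/2$;
\item for each edge $\{u,v\}$ with $u<v$, a task of weight $3(v-u)-7/4$ follows
group $u$ and precedes group~$v$.
\end{itemize}
The tasks outside the groups have total weight $O(N^3)=o(NM)$. Let
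$\lambda(2/3)=\nu=q_0/(10N)$ and $\lambda(1)=\min(\nu,\delta/W)$, so that
$q\le q_0$. For \loc, let $\theta_i=u_i$, that is, $\fr=1$.

Let $3v+y_v$ be the time at which group $v$ ends. The deadline requires
$y_v\le5/2$. Group $v$ cannot start before time~$3v$, nor before time
$3v+y_u-7/4$ for any neighbor $u<v$.

\emph{Suppose that $\alpha\ge(1/3-\eta)N$.} Run the groups of a maximum
independent set at speed~$2/3$, with one re-execution at speed~$1$ after a
failure. Run every other task once at speed~$1$. By induction on~$v$, a selected
group starts at time $3v$ and has $y_v\le5/2$, while any other group starts by
time $3v+3/4$ and has $y_v\le7/4$. This policy is safe, and it fails with
probability at most $\lambda(1)W\le\delta$. A unit task at speed $2/3$ saves
$5/9$, and re-executions cost $O(\nu NM)$ in expectation. The expected energy
is thus at most $(66/81+\eta+o(1))NM$.

\emph{Suppose that $\alpha\le(1/9+\eta)N$.} Consider a safe policy, or a policy
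that fails with probability at most $1/50$. A first execution of a unit task
that spends time $t$ at speed $2/3$ saves $10t/27\le5/9$, and fails with
probability at least~$\nu t$. Say that a group is \emph{hit} if one of its first
executions with $t>0$ fails. Examine these executions by order of completion,
breaking ties by index, up to and including the first failure. The expected sum
of their failure probabilities is the probability that the group is hit, which
is at most~$1$. Hence the total saving in the groups that are not hit has
expectation at most $N/\nu=o(NM)$.

In any run of a safe policy, and in any successful run, a group that is hit
contains a re-execution. It therefore lasts more than $2$ time units. If three
hit vertices $u<v<z$ formed a path in this order, we would have $y_u>2$,
$y_v>9/4$ and $y_z>5/2$, a contradiction. So the hit vertices that have a
smaller hit neighbor form an independent set, and so do the other hit vertices.
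At most $2\alpha$ groups are hit. The expected energy is at least
\[
 \frac{49}{50}\Big(N-\frac59\cdot2\alpha\Big)M-o(NM)
 \ge\Big(\frac{49}{50}\cdot\frac{71}{81}-2\eta-o(1)\Big)NM .
\]
Since $\frac{49}{50}\cdot\frac{71}{66}>1.054$, the result follows for small
$\eta$ and large~$N$.
\end{proof}

\section{Conclusion}\label{sec.conc}

When re-executions are decided at run time, the cost of running a task slowly
depends on its own length and completion time. This is exact for per-task
thresholds, and it holds within a factor $1-\Lambda$ for the failure
probability of the application. The resulting costs are submodular. For every
mapped DAG, we obtain the minimum fault-free energy of a safe policy, as well
as near-optimal expected energy under both kinds of reliability constraint when
faults are rare. When faults are frequent, no approximation scheme exists
unless P${}={}$NP.

Several questions remain. Our algorithms call general submodular minimization,
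and a faster combinatorial method would be useful in practice. The policy of
Theorem~\ref{thm.global} tosses one coin, and we do not know the complexity of
finding the best deterministic policy. Finally, it would be interesting to
obtain similar guarantees when replication is allowed, or when the mapping must
be chosen as well.

\end{document}
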